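# Can Machines Learn the True Probabilities of a Finite-Dimensional World?

Claude

*Autonomous unpublished manuscript*

## Abstract

A machine watches one run of an unknown system and forecasts each next observation. It learns the true probabilities if its error tends to zero almost surely. We prove that a single Turing machine learns the true probabilities of every repeatedly measured finite-dimensional quantum system, and hence of every finite hidden Markov model. We assume no bound on the dimension and no stationarity, mixing, positivity, identifiability or computability of the system. For hidden Markov models, the error can be made $O(n^{-1/2}\log^3 n)$. For quantum systems, no rate can be guaranteed. For general finite-dimensional linear systems, learning is impossible, even when only two real parameters are unknown.

## 1. Introduction

An agent that acts on expectations needs the probabilities with which its environment produces events. These usually depend on a hidden state and change daily. Kim (2024) asked whether machines can learn such probabilities. That paper argues that they can only when the probabilities are directly observable as frequencies, and that some assumption of identical distribution is indispensable.

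Some restriction on Nature is necessary. No forecaster learns every process (Oakes, 1985), or even every stationary ergodic process (Bailey, 1976; B. Ryabko, 1988). We study a restriction common to machine learning and physics: the hidden state has finite dimension. The answer turns out to depend on the kind of state.

| Nature | Almost sure error on day $n$ | Result |
|---|---|---|
| Hidden Markov | $O(n^{-1/2}\log^3 n)$ is attainable | Theorem 4.11 |
| Quantum | $o(1)$ is attainable, but no rate is | Theorems 4.9, 4.12 |
| General finite-dimensional | $o(1)$ is unattainable | Theorem 4.13 |

To our knowledge, the positive answer is new even for hidden Markov models. Earlier guarantees without regularity conditions bound the time-averaged or expected error (Sharan et al., 2018; Han et al., 2024). They allow infinitely many large mistakes.

The difficulty is that parameters can be estimated only to within about $n^{-1/2}$. This suggests a chance of order $1/n$ of a large mistake on day $n$, and these chances are not summable. The proof overcomes this in three steps. First, we isolate the part of the hidden state that is never forgotten and show that a machine can follow it exactly. Second, we show that the remaining part is forgotten exponentially fast, even next to arbitrarily improbable events. Third, we place Nature inside an analytic family of valid models whose coordinates are observable frequencies. Nonnegativity throughout this family limits how sensitive rare events can be to estimation error, and this makes the total number of mistakes finite.

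Thus, for learning in the sense of convergence, the probabilities need be neither directly observable nor identically distributed.

## 2. Notations and Definitions

Nature generates $X_1,X_2,\ldots$ in a finite alphabet $\Sigma$ with true law $P$. We write $P(w)$ for the probability that the sequence begins with the word $w$. The *true probabilities* on day $n$ form the vector
$$p_n=P(X_{n+1}=\cdot\mid X_{1:n}).$$
Forecasts are compared in the $\ell_1$ norm $\|\cdot\|$. We use $|\cdot|$ for lengths of words and for Euclidean and operator norms. Positive constants $C,c$ may change from line to line and may depend on $P$ and on a fixed tolerance $\varepsilon$.

**Definition 2.1.** A *forecaster* maps each record $X_{1:n}$ to a distribution $\Pi_n$ on $\Sigma$. A *machine* is a total computable forecaster with rational outputs. A forecaster *learns* $P$ if $\|\Pi_n-p_n\|\to0$ with $P$-probability one.

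This is weak merging (Kalai & Lehrer, 1994). As in Kim (2024), the forecasts must be correct on all but finitely many days. Unlike that paper, we condition on the observed record and ask for correctness within every tolerance. Exact equality would already exclude a coin with an uncomputable bias.

**Definition 2.2.** $P$ is *finite-dimensional* if it has a *realization*: a real row $v$, square matrices $A_a$ for $a\in\Sigma$, and a column $e$, such that
$$P(w)=vA_we,\qquad A_w=A_{w_1}\cdots A_{w_n}.$$
We put $A=\sum_aA_a$. The realization is *minimal* if the rows $vA_w$ span all rows and the columns $A_we$ span all columns.

Equivalently, the conditional laws of the future given finite records span a finite-dimensional space (Jaeger, 2000). Its dimension is the *dimension* of $P$.

Besides standard martingale and ergodic theory, we use two results.

* **Blackwell & Dubins (1962).** If $P\ll Q$, the total variation distance between their conditional laws of the future given $X_{1:n}$ tends to zero $P$-almost surely.
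* **Tarski's theorem** (Basu et al., 2006). Real closed fields admit quantifier elimination by a primitive recursive procedure. Hence sets defined by first-order formulas over the reals are semialgebraic, and sentences with rational coefficients are decidable. A nonempty semialgebraic set contains a point algebraic over the field generated by its coefficients.

## 3. Kinds of Finite-Dimensional Worlds and Learning

### 3.1. Classical, Quantum and Tame Processes

A *hidden Markov model* is a realization in which $v$ is a probability vector, each $A_a$ is nonnegative, $A$ is stochastic and $e$ is all ones.

A *quantum process* is given by a density matrix $\rho$ on a finite-dimensional Hilbert space and completely positive maps $\Phi_a$ whose sum preserves the trace. Its law is $P(w)=\operatorname{tr}\Phi_{w_n}\cdots\Phi_{w_1}(\rho)$. Every hidden Markov model is a quantum process.

**Definition 3.1.** $P$ is *tame* if some realization admits a semialgebraic set $\mathcal K$ of rows such that $v\in\mathcal K$, $\mathcal KA_a\subseteq\mathcal K$ for all $a$, and $re\ge0$ for all $r\in\mathcal K$.

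The polynomials defining $\mathcal K$ may have arbitrary real coefficients. Quantum processes are tame: take Hermitian matrices as rows and the positive semidefinite cone as $\mathcal K$.

Tameness passes to a minimal realization. Indeed, we may intersect $\mathcal K$ with the span of the rows $vA_w$ and then factor out the rows annihilating every $A_we$. We may also replace $\mathcal K$ by the closed convex cone it generates. These operations preserve semialgebraicity by the theorems of Tarski and Carathéodory, and we assume they have been carried out.

### 3.2. What Is Implied by Finite Dimension?

Stationary processes are always extended to all integer times.

**Lemma 3.2.** *A minimal realization has the following properties.*

*(i) Each row $r$ defines a signed measure $P_r(w)=rA_we$, whose total variation norm is comparable to $|r|$. Also $Ae=e$.*

*(ii) If $P$ is stationary, then $|A_w|\le CP(w)$. Hence $|P_r|\le C|r|P$.*

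*(iii) If $P$ is stationary, the bounded limits*
$$S_n=\lim_k\frac{vA_{X_{n-k:n}}}{P(X_{n-k:n})},\qquad m=\lim_k\frac{A_{X_{1:k}}e}{P(X_{1:k})}$$
*exist almost surely. The law of the future given the whole past at time $n$ is $P_{S_n}$, and $rm=dP_r/dP$.*

We call $S_n$ the *state* and put $p_n^\infty(a)=S_nA_ae$. Since $P_{S_0}\ll P$, Blackwell–Dubins gives $\|p_n^\infty-p_n\|\to0$. For stationary processes we may therefore use either as the target of learning.

Transposition gives a minimal realization of the time-reversed process and exchanges the roles of $S_0$ and $m$.

## 4. Can Machines Learn a Finite-Dimensional World?

All proofs are in Appendix A. Earlier work is discussed further in Appendix B.

### 4.1. Learning the True Probabilities and Forgetting

Call $P$ *trackable* if, for every $\varepsilon>0$, almost every path admits a primitive recursive forecaster $f$ with $\limsup_n\|f_n-p_n\|\le\varepsilon$. The forecaster may depend on $P$ and on the path, so it may use finitely much advice. Defensive forecasting (Vovk et al., 2005; Kosoy, 2017) removes the advice.

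**Lemma 4.1.** *For each alphabet, one machine learns every trackable process.*

**Lemma 4.2.** *If every stationary ergodic tame process is trackable, then every tame process is trackable.*

For the rest of this subsection, $P$ is stationary, ergodic and finite-dimensional, with a minimal realization. Its *least rank* $R(P)$ is the smallest rank of a nonzero $A_w$. Fix a nonempty word $u$ attaining it, and let $H$ be the row space of $A_u$. A time is *marked* if an occurrence of $u$ ends there. Let $\nu$ be the law of $S_0$ given that time $0$ is marked. It is carried by $H$.

**Lemma 4.3.** *There is a decomposition $H=V_1\oplus\cdots\oplus V_b$ into subspaces of equal dimension, called classes, such that:*

*(i) $\nu$ is carried by their union, gives positive mass to each, and vanishes on every subspace of smaller dimension.*

*(ii) Almost surely, for marked times $n<n'$, the matrix $A_{X_{n+1:n'}}$ maps the class of $S_n$ bijectively onto the class of $S_{n'}$.*

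*(iii) If $b=1$, then the reversed process, marked by the reversal of $u$, also has one class.*

By (ii), a forecaster that is told the class once can follow it forever. It can then treat the class as part of the observation.

**Lemma 4.4.** *Suppose that $P$ is tame and $b\ge2$. There is a stationary ergodic tame process $Q$ with $R(Q)<R(P)$ such that $P$ is trackable whenever $Q$ is.*

Now fix $\varepsilon>0$. For a nonempty word $w$, let $w^-$ be $w$ without its first letter, and put
$$\varphi(w)=P\big(\|p_0^\infty-P(\cdot\mid w^-)\|>\varepsilon\ \big|\ \text{the past at time }0\text{ ends in }w\big).$$
Set $\varphi(w)=0$ if $P(w)=0$. Thus $\varphi(w)$ is the risk of ignoring everything before $w^-$.

**Lemma 4.5.** *If $b=1$, then for all words $x,y$ and all $n\ge1$,*
$$\sum_{|z|=n}P(z)\,\varphi(xzy)\le Ce^{-cn}.$$

The constants do not depend on $x$ or $y$, however improbable these words are.

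### 4.2. When Can Machines Learn?

**Lemma 4.6.** *Let $t\in\mathbb R^q$ have algebraically independent coordinates, and let $\theta$ be a tuple of reals algebraic over $\mathbb Q(t)$. On some rational open ball $U\ni t$ there is an analytic map $\theta(\cdot)$, semialgebraic over $\mathbb Q$, with $\theta(t)=\theta$. Every first-order formula over $\mathbb Q$ that holds for $(t,\theta)$ holds for $(t',\theta(t'))$ whenever $t'$ is sufficiently near $t$.*

**Lemma 4.7.** *Let $P$ be stationary, ergodic and finite-dimensional, and let $F_n(w)$ be the frequency of a nonempty word $w$ in $X_{1:n}$. For $\lambda\ge1$,*
$$P\big(|F_n(w)-P(w)|>C|w|\lambda/\sqrt n\big)\le C|w|e^{-\lambda^2}.$$

Let $P$ be stationary, ergodic and tame. Choose words $x_i,y_j$ such that the $vA_{x_i}$ and the $A_{y_j}e$ are bases. In the first basis, the entries of the minimal realization are rational functions of the numbers $P(x_i)$, $P(y_j)$, $P(x_iy_j)$ and $P(x_iay_j)$. Let $t$ be a transcendence basis chosen among these word probabilities, possibly empty.

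Lemma 4.6 extends the realization to an analytic family. The existence of coefficients for which the formula defining $\mathcal K$ satisfies Definition 3.1 is a first-order property of the realization. So are $Ae=e$ and $ve=1$. After shrinking $U$, we obtain *probability laws* $P_{t'}$ for all $t'\in U$, with $P_t=P$. This is the purpose of tameness.

For a word $w$ of length $j\ge1$ and $I\subseteq\{1,\ldots,j\}$, delete the positions in $I$. Let $P^I(w)$ be the product of the $P$-probabilities of the $|I|+1$ remaining pieces, some of which may be empty. Put
$$N(w)=\sum_I j^{-|I|}P^I(w)\ \ge\ P(w).$$

**Lemma 4.8.** *(i) There is $\kappa>0$ such that, whenever $P(w)>0$ and*
$$|w|^2\,|t'-t|^2\,N(w)\le\kappa^2P(w),$$
*we have $P_{t'}(w)>0$ and $\|P_{t'}(\cdot\mid w)-P(\cdot\mid w)\|\le\varepsilon/2$.*

*(ii) $\sum_{|w|=j}N(w)\le C$. If $b=1$, then also $\sum_{|w|=j}N(w)\varphi(w)\le Ce^{-c\sqrt j}$.*

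These lemmas suggest a forecasting rule. Estimate $t$ by frequencies, and read the record backward until the forecast becomes sensitive to the estimate. The rule yields our main result.

**Theorem 4.9.** *For each finite alphabet, one machine learns every tame process. In particular, it learns every quantum process and every hidden Markov model, whatever its dimension, real parameters and initial state.*

It follows that calibration in the sense of Dawid (1982) holds with true probability one.

**Corollary 4.10.** *Let $P$ be tame, and let $\xi_n\in\{0,1\}$ depend on $X_{1:n}$. Almost surely on $\{\sum_n\xi_n=\infty\}$, this machine satisfies, for every letter $a$,*
$$\frac{\sum_{n\le k}\xi_n\big(1_{\{X_{n+1}=a\}}-\Pi_n(a)\big)}{\sum_{n\le k}\xi_n}\longrightarrow0.$$

A classical world can be learned quickly.

**Theorem 4.11.** *For each finite alphabet, there is a machine such that, for every hidden Markov model, almost surely*
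$$\|\Pi_n-p_n\|=O(n^{-1/2}\log^3n).$$

The exponent $1/2$ is already optimal for coins.

### 4.3. What Can Machines Not Do?

The next two theorems apply to all forecasters, computable or not.

**Theorem 4.12.** *There is a two-parameter family of quantum processes of fixed dimension with the following property. For every forecaster and every positive sequence $\varepsilon_n\to0$, some member satisfies*
$$P(\|\Pi_n-p_n\|>\varepsilon_n\text{ infinitely often})\ge1/3.$$

**Theorem 4.13.** *There is a two-parameter family of processes of dimension at most $12$ with the following property. For every forecaster, some member satisfies*
$$P(\|\Pi_n-p_n\|>1/4\text{ infinitely often})\ge1/3.$$

Thus tameness cannot be dropped from Theorem 4.9, and no rate can be added to its conclusion.

## 5. Conclusion

For a world with a finite-dimensional hidden state, the question of learning has three answers.

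* If the world is classical, machines **can** learn at nearly the rate available for a coin.
* If it is quantum, or more generally tame, machines **can** learn, but **cannot** be assured of any rate.
* If only finite dimension is assumed, no forecaster can be guaranteed to learn.

Our machines halt on every input, but we make no claim about their efficiency. We also leave open the optimal logarithmic factor in Theorem 4.11 and the extension to machines that act on the system they observe.

## Impact Statement

This work concerns the mathematical limits of forecasting. We foresee no direct societal effects.

## Appendix A. Proofs for Lemmas, Theorems and Corollaries

**Proof of Lemma 3.2.** (i) Every row is a combination of rows $vA_x$, and $P_{vA_x}=P(x\,\cdot)$ is a measure. The map $r\mapsto P_r$ is injective because the columns $A_we$ span. All norms in finite dimension are comparable. Finally, $vA_xAe=P(x)=vA_xe$ for every $x$.

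(ii) Choose bases $vA_{x_i}$ and $A_{y_j}e$. By stationarity, $0\le vA_{x_i}A_wA_{y_j}e=P(x_iwy_j)\le P(w)$.

(iii) Multiplying the first sequence by $A_ye$ gives the martingale of conditional probabilities that $y$ comes next. Multiplying the second by $r$ gives the likelihood ratio martingale of $P_r$, which is bounded by (ii). Both converge to the stated limits. *Q.E.D.*

We will often use the following consequence of (i): if $S_nA_w\ne0$, then $w$ has positive probability given the past.

**Proof of Lemma 4.1.** List effectively all pairs $(f^i,\varepsilon_i)$ of a primitive recursive forecaster and a positive rational. Fix a letter $a$ and put $Y_n=1_{\{X_{n+1}=a\}}$. Let
$$J_{i,n}=[f^i_n(a)-\varepsilon_i,\ f^i_n(a)+\varepsilon_i]\cap[0,1],$$
and let $\beta_{i,n}(x)$ be the point of $J_{i,n}$ nearest to $x$, minus $x$.

Give pair $i$ the capital $K_{i,n}=2^{-i}$ for $n\le i$. On day $n$, find a rational $x_n\in[0,1]$ with
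$$\Big|\sum_{i\le n}K_{i,n}\beta_{i,n}(x_n)\Big|\le2^{-n}.$$
One exists because the sum is continuous in $x_n$, nonnegative at $0$ and nonpositive at $1$. For $i\le n$, update
$$K_{i,n+1}=K_{i,n}\big(1+\tfrac12\beta_{i,n}(x_n)(Y_n-x_n)\big).$$
The total capital increases by at most $2^{-n}$, so every $K_{i,n}$ stays bounded.

Consider a path on which $p_n(a)\in J_{i,n}$ eventually, and write $\beta_n=\beta_{i,n}(x_n)$. Eventually $\beta_n(p_n(a)-x_n)\ge\beta_n^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\ln K_{i,n+1}-\ln K_{i,n}\ge\tfrac14\beta_n^2+\tfrac12\beta_n(Y_n-p_n(a)).$$
On $\{\sum\beta_n^2=\infty\}$, the martingale strong law makes the partial sums of the last term $o(\sum\beta_n^2)$ almost surely. This would make the capital unbounded. Hence $\beta_n\to0$ and $\limsup|x_n-p_n(a)|\le2\varepsilon_i$.

For trackable $P$ this gives $x_n-p_n(a)\to0$ almost surely. Run the procedure for every letter and normalize, using the uniform forecast if all values vanish. *Q.E.D.*

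**Proof of Lemma 4.2.** Let $P$ be tame. The rows $vA^n\in\mathcal K$ represent the laws of the shifted sequences, so they are bounded. Let $L$ be the convex hull of their limit points. It is a compact subset of $\mathcal K$, and $LA=L$. Thus $A$ is an affine bijection of the affine hull of $L$ and fixes the centroid $\bar v$ of $L$. The process $\bar P=P_{\bar v}$ is stationary and tame.

The centroid lies in the relative interior of $L$, so $P_r\ll\bar P$ for every $r\in L$. Since $\operatorname{dist}(vA^n,L)\to0$, the part of $P_{vA^n}$ singular to $\bar P$ has mass tending to zero.

Now use a minimal realization of $\bar P$. A shift-invariant event $B$ is, up to null sets, measurable both from the past and from the future. If it has positive probability, $\bar P(\cdot\mid B)$ is represented by the row $E[S_0\mid B]$ in the cone, so it is tame. Disjoint invariant events give linearly independent rows. Hence $\bar P$ is a finite mixture of stationary ergodic tame processes $Q_i$.

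Let $Q_{w,i}$ print $w$ and then follow $Q_i$. These processes are trackable by hypothesis. Let $M$ be a mixture of all of them with positive weights. If $M(B)=0$, then for each $n$ the image of $B$ under $n$ shifts is $\bar P$-null. So $P(B)$ is at most the singular mass of $P_{vA^n}$. This proves $P\ll M$.

By Blackwell–Dubins, the set of paths on which the forecasts of $M$ are tracked within $\varepsilon$ has probability one under every $Q_{w,i}$. It therefore has probability one under $M$ and under $P$. A second application, to $P\ll M$, completes the proof. *Q.E.D.*

**Proof of Lemma 4.3.** Let $\mathcal V$ be the family of subspaces of $H$ of least dimension among those with positive $\nu$-mass. Distinct members intersect in null sets, so $\mathcal V$ is countable.

Suppose that $uw$ ends in $u$ and $P(uw)>0$. Then $HA_w\subseteq H$, and minimality of the rank makes $A_w$ a bijection of $H$. So $w$ has positive conditional probability from every state in $H$. By stationarity, $V\in\mathcal V$ implies $VA_w\in\mathcal V$.

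Thus membership of the state in $\bigcup\mathcal V$ passes from each marked time to all later marked times. By ergodicity it holds at marked times arbitrarily far in the past, hence at all marked times. This defines the class at each marked time and proves (ii).

Next we show that the class at a marked time $0$ is a function of the future. By martingale convergence, some function of the last $k$ letters guesses the class at a marked time correctly with probability above $1/2$. At every marked time $n\ge k$, pull this guess back through the bijection $A_{X_{1:n}}$ of $H$. By the ergodic theorem, the true class at time $0$ receives a limiting majority of these votes.

Consequently there are disjoint sets $Z_V$ of futures such that $P_s(Z_V)=1$ for $\nu$-almost every $s\in V$. These states span $V$, by minimality of its dimension. Hence $P_r$ is carried by $Z_V$ for every $r\in V$. Since $r\mapsto P_r$ is injective, the sum of the members of $\mathcal V$ is direct, and $\mathcal V$ is finite.

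If a column $f$ annihilates this sum, then $S_0A_uf=0$ almost surely. The rows $vA_w/P(w)$ are conditional means of $S_0$ and span all rows, so $A_uf=0$. The sum is therefore $H$, and (i) follows.

For (iii), suppose that the reversed process has two classes $W_1,W_2$ in the column space of $A_u$. They have associated disjoint sets $Z_1,Z_2$ of pasts. Take $0\ne A_uf\in W_1$. The signed measure on pasts with density $S_0A_uf$ is carried by $Z_1$. With positive probability, the past lies in $Z_2$ and $X_{1:|u|}=u$. On that event $S_{|u|}f=0$. Since $Hf\ne0$, the measure $\nu$ gives positive mass to a proper subspace of $H$. Hence $b\ge2$. *Q.E.D.*

**Proof of Lemma 4.4.** Let $L_n=i$ if $n$ is marked and $S_n\in V_i$, and let $L_n=0$ at unmarked times. Let $Q$ be the law of $(X_n,L_n)$. It is stationary and ergodic, and its infinite past carries the same information as that of $X$.

Choose matrices $E_i$ with row space $V_i$ that act on $H$ as the projections of the direct sum. We realize $Q$ on the span of the rows $r\otimes g$, where $g\in\Sigma^{|u|}$ stores the last $|u|$ letters. Let $g'$ be the last $|u|$ letters of $ga$. The letter $(a,i)$ acts by
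$$r\otimes g\longmapsto\begin{cases}rA_aE_i\otimes g'&\text{if }g'=u,\ i\ge1,\\ rA_a\otimes g'&\text{if }g'\ne u,\ i=0,\\0&\text{otherwise.}\end{cases}$$
The output functional is $r\otimes g\mapsto re$. The initial row is the mean of $S_0\otimes X_{1-|u|:0}$.

Consider the rows $r\otimes g$ such that $r\in\mathcal K$ and $rA_w\in\bigcup_iV_i$ for every nonempty $w$ with $gw$ ending in $u$. The latter condition defines an intersection of algebraic sets, which is algebraic by Hilbert's basis theorem. Each letter sends such a row to $rA_a\otimes g'$ or to zero. So these rows form a semialgebraic invariant set. It contains $S_0\otimes X_{1-|u|:0}$ almost surely, and its convex hull shows that $Q$ is tame.

A word ending with a nonzero label acts with rank at most $\dim V_1<R(P)$. Passing to a minimal realization cannot increase ranks, so $R(Q)<R(P)$.

Finally, supply as advice a marked time $n_0\ge|u|$ and all labels up to it. Fix a nonzero $r\in V_{L_{n_0}}$. At a later marked time $n$, the label is the unique $i$ with $rA_{X_{n_0+1:n}}E_i\ne0$. This is a zero test for integer polynomials in finitely many fixed reals. Apply Lemma 4.6 to these reals and a transcendence basis among them. Such a polynomial vanishes exactly when its analytic extension vanishes throughout $U$, which Tarski's procedure decides.

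The labels are therefore primitive recursive in the record, given the advice. Feed them to a forecaster tracking $Q$ and take the marginal on $\Sigma$. *Q.E.D.*

**Proof of Lemma 4.5.** *Step 1: contraction.* If $rA_z\ne0$, put
$$D(z,r)=\sup_{|s|\le1}\operatorname{dist}(sA_z,\ \mathbb R\,rA_z),$$
and otherwise put $D(z,r)=0$. Let $\gamma_n=\sup_r\sum_{|z|=n}D(z,r)$. Since $D(zz',r)\le D(z,r)D(z',rA_z)$, the sequence $\gamma_n$ is submultiplicative. We show that $\gamma_n\to0$, which gives $\gamma_n\le Ce^{-cn}$.

Define $D_H$ in the same way, with $s$ restricted to $H$. Split $z$ at the end of its first occurrence of $u$. By Lemma 3.2(ii), for $k\le n$,
$$\gamma_n\le C\,P(u\text{ does not occur in }X_{1:k})+C\max_{n-k\le j\le n}\ \sup_{r\in H,\,|r|=1}\ \sum_{|z|=j}D_H(z,r).$$
The first term is small for large $k$. It suffices to show that the supremum in the second tends to zero as $j\to\infty$.

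Put $B_j=A_{X_{1:j}}/P(X_{1:j})$ and $\delta_j=|B_j-m\,(vB_j)|$. For a row $s$ and a word $y$,
$$sB_jA_ye=E\big[(sm)1_{\{y\text{ comes next}\}}\mid X_{1:j}\big].$$
Martingale convergence therefore gives $E\delta_j\to0$. If $Hm=0$, then $|sB_j|\le\delta_j$ for unit $s\in H$. If $|rm|\ge\eta$, then
$$\Big|sB_j-\frac{sm}{rm}\,rB_j\Big|\le(1+C/\eta)\delta_j.$$
Hence, for unit $r\in H$,
$$\sum_{|z|=j}D_H(z,r)\le(1+C/\eta)E\delta_j+C\,P(Hm\ne0,\ |rm|<\eta).\tag{1}$$

We claim that $P(Hm\ne0,\ rm=0)=0$. Write $r=r'A_u$. The measure $P(u\,\cdot)$ has density $vA_um$. This density is positive whenever $A_um\ne0$, since Lemma 3.2(ii) gives $|A_um|\le C\,vA_um$. Prefixing $u$ to a future replaces $m$ by $A_um/(vA_um)$. By Lemma 4.3(iii), this column almost surely avoids the proper subspace of the column space of $A_u$ annihilated by $r'$. The claim follows.

By compactness of the unit sphere and Fatou's lemma, the last probability in (1) tends to zero with $\eta$, uniformly in $r$. Thus $\gamma_n\to0$. By Lemma 4.3(iii), the same contraction holds for columns.

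*Step 2: comparison of forecasts.* For every row $r$ and word $y$, we claim that a word $z$ of length $n$ drawn from $P$ satisfies
$$\Pr\big(P_r(zy)\ne0,\ \|P_r(\cdot\mid zy)-P(\cdot\mid zy)\|>\varepsilon/2\big)\le Ce^{-cn}.\tag{2}$$
Split $z=z_1z_2$ into halves, and put
$$s=\frac{vA_{z_1}}{P(z_1)},\qquad f=\frac{A_{z_2}e}{P(z_2)},\qquad h=A_{z_2y}e,\qquad h_a=A_{z_2ya}e.$$
Here $s$ and $f$ are bounded, $se=1$, and $|h_a|\le CP(z_2y)\le C|h|$.

Let $\eta=e^{-c'n}$ with $c'$ sufficiently small. Since $sf=P(z)/(P(z_1)P(z_2))$, we have $sf\ge\eta$ except with probability $\eta$. By Step 1 and Markov's inequality, outside a further event of probability $C\eta$, the condition $P_r(zy)\ne0$ implies
$$s=\lambda\,rA_{z_1}+\xi,\qquad f=\mu h+\zeta,\qquad|\xi|,|\zeta|\le\eta^2,$$
for some scalars $\lambda,\mu$.

For large $n$ we get $\lambda\ne0$, $|\mu h|\le C$ and $|s(\mu h)|\ge\eta/2$. Hence $|sh|\ge c\eta|h|$. The two forecasts of $a$ are
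$$\frac{(s-\xi)h_a}{(s-\xi)h}\qquad\text{and}\qquad\frac{sh_a}{sh}\in[0,1].$$
They differ by at most $C\eta$. This proves (2).

*Step 3.* The law of the past preceding an occurrence of $w$ has density $S_0A_we/P(w)\le C$. Therefore
$$\varphi(w)\le C\,\Pr\big(P_{S_0}(w)>0,\ \|P_{S_0}(\cdot\mid w)-P(\cdot\mid w^-)\|>\varepsilon\big).$$
For $w=xzy$ with $x$ nonempty, apply (2) with $r=S_0A_x$ and with $r=vA_{x^-}$, and average over $S_0$. If $x$ is empty, write $z=az'$ and use $P(az')\le P(z')$ to reduce to the previous case. *Q.E.D.*

**Proof of Lemma 4.6.** Each coordinate of $\theta$ is a simple root of a polynomial with coefficients in $\mathbb Z[t]$. The implicit function theorem gives an analytic branch. On a small ball it is the unique root in a rational interval, so it is semialgebraic over $\mathbb Q$.

By quantifier elimination, the truth of a formula at $(t',\theta(t'))$ depends only on the signs of finitely many nonzero rational polynomials in $t'$. None vanishes at $t$, so their signs are locally constant. *Q.E.D.*

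**Proof of Lemma 4.7.** If $rA=r$, then $P_r$ is shift-invariant and absolutely continuous with respect to $P$. Ergodicity makes $r$ a multiple of $v$. Since $v(A_we-P(w)e)=0$, we can solve
$$(I-A)f=A_we-P(w)e,\qquad|f|\le C.$$
Also $E[S_{i+1}\mid\text{past at }i]=S_iA$. Hence $\sum_{i<n}(S_iA_we-P(w))$ is a martingale with bounded increments plus a bounded telescoping term.

Along each residue class of $i$ modulo $|w|$, the variables $1_{\{X_{i+1:i+|w|}=w\}}-S_iA_we$ are bounded martingale differences. Apply Azuma's inequality to these $|w|+1$ martingales. *Q.E.D.*

**Proof of Lemma 4.8.** (i) Let $j=|w|$. The realization extends holomorphically near $t$, with $|A_a(t+\tau)-A_a|\le C|\tau|$. Expand $A_w(t+\tau)$ according to the set $I$ of positions where the difference $A_a(t+\tau)-A_a$ is used. Lemma 3.2(ii) bounds the term indexed by $I$ by $C(C|\tau|)^{|I|}P^I(w)$. So there is $\rho>0$, independent of $w$, such that
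$$|P_{t+\tau}(wa)|\le CN(w)\qquad\text{for complex }|\tau|\le\rho/j.$$

Fix a real unit vector $\omega$ and put $G(x)=P_{t+x\omega}(wa)$. Cauchy's estimates and the maximum principle give
$$|G(x)-G(0)-G'(0)x|\le Cj^2|x|^2N(w)\qquad(|x|\le\rho/j).$$
For real $x$ in this range, $G(x)\ge0$. Substitute $x=\pm(\rho/j)\sqrt{P(w)/N(w)}$ and use $G(0)\le P(w)$. This yields
$$|G'(0)|\le Cj\sqrt{P(w)N(w)}.$$
Under the hypothesis of (i), with $\kappa\le\min(\rho,1)$, we obtain $|P_{t'}(wa)-P(wa)|\le C\kappa P(w)$ for every $a$. A small enough $\kappa$ gives the claim.

(ii) Since $\sum_wP^I(w)=|\Sigma|^{|I|}$, we have $\sum_wN(w)=(1+|\Sigma|/j)^j\le e^{|\Sigma|}$.

If $|I|=k$, some piece has length at least $(j-k)/(k+1)$. Sum over this piece first and apply Lemma 4.5. We get
$$\sum_{|w|=j}N(w)\varphi(w)\le C\sum_{k=0}^j\frac{|\Sigma|^k}{k!}\,e^{-c(j-k)/(k+1)}.$$
Splitting the sum at $k=\sqrt j$ gives the stated bound. *Q.E.D.*

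**Proof of Theorem 4.9.** By Lemmas 4.1 and 4.2, it suffices to show that stationary ergodic tame processes are trackable. By Lemma 4.4 and induction on the least rank, over all alphabets, we may assume $b=1$. Fix a rational $\varepsilon>0$.

*The forecaster.* Its advice consists of $U$, formulas for the family $P_{t'}$, and the words whose probabilities form $t$. On day $n$, put $\ell=\lfloor n/2\rfloor$ and let $\hat t$ be the vector of frequencies of those words in $X_{1:\ell}$. For $j\le\ell$, let $w_j$ be the last $j$ letters of $X_{1:n}$.

Call $j\ge1$ *stable* if every $t'\in U$ with $|t'-\hat t|\le j/\sqrt n$ satisfies
$$P_{t'}(w_j)>0,\qquad\|P_{t'}(\cdot\mid w_j)-P_{\hat t}(\cdot\mid w_j)\|\le\varepsilon.$$
Let $J$ be the first unstable $j\le\ell$, or $\ell$ if there is none. Output a rational distribution within $\varepsilon$ of $P_{\hat t}(\cdot\mid w_{J-1})$. If $\hat t\notin U$, output the uniform distribution. By Lemma 4.7 this happens only finitely often, almost surely. By Tarski's theorem, the forecaster is primitive recursive.

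Put $\Delta_n=\sqrt n\,|\hat t-t|$. Lemma 4.7 gives $P(\Delta_n\ge x)\le Ce^{-cx^2}$. We show that the probabilities of $\|\Pi_n-p_n^\infty\|>3\varepsilon$ are summable.

*(Case 1) $J-1\ge\Delta_n$.* By stability, $\Pi_n$ is within $2\varepsilon$ of $P(\cdot\mid w_J^-)$. This also holds for $J=1$, since then $\hat t=t$. An error above $3\varepsilon$ therefore requires
$$\|p_n^\infty-P(\cdot\mid w_J^-)\|>\varepsilon.$$
For $J=\ell$, this has probability at most $Ce^{-c\ell}$ by Lemma 4.5. Otherwise $J$ is unstable, and its ball lies within $2J/\sqrt n$ of $t$. Lemma 4.8(i) then implies $\kappa^2nP(w_J)<4J^4N(w_J)$. The sum over all days of the probabilities of these errors is at most
$$\sum_j\sum_{|w|=j}P(w)\varphi(w)\,\#\{n\ge1:\kappa^2nP(w)<4j^4N(w)\}\ \le\ \frac4{\kappa^2}\sum_jj^4\sum_{|w|=j}N(w)\varphi(w),$$
where only words of positive probability contribute. This is finite by Lemma 4.8(ii).

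*(Case 2) $J-1<\Delta_n$.* Put $k=\lfloor\Delta_n\rfloor+1$, so that $J\le k$. The probabilities of $k\ge\ell$ are summable. If $k<\ell$, then $J$ is unstable and its ball lies within $2k/\sqrt n$ of $t$. Hence $\kappa^2nP(w_J)<4k^4N(w_J)$.

The value of $k$ is determined by $X_{1:\ell}$. Given $X_{1:\ell}$, the law of each $w_j$ is at most $CP$, by Lemma 3.2. Summing first over $n$, as in Case 1, bounds the total probability by
$$C\sum_ke^{-c(k-1)^2}k^4\sum_{j\le k}\sum_{|w|=j}N(w)\le C\sum_kk^5e^{-c(k-1)^2}<\infty.$$

By Borel–Cantelli, the error exceeds $3\varepsilon$ only finitely often. Thus $P$ is trackable. *Q.E.D.*

**Proof of Corollary 4.10.** With $p_n$ in place of $\Pi_n$, this is the martingale strong law. The difference vanishes by Theorem 4.9. *Q.E.D.*

**Proof of Theorem 4.11.** The hidden chain almost surely enters a closed irreducible set of states. Fix such a set and a time $n_0$, and let $B$ be the event that the chain is in it at time $n_0$. It suffices to work on $B$. Let $Q$ be the stationary ergodic process given by this set and its invariant distribution. The output law from each of its states is at most $CQ$.

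*Step 1: a short window suffices.* Let $\mathcal L$ be the span of the output laws from all hidden states. The maps $T_w\mu=\mu(w\,\cdot)$ preserve $\mathcal L$. For probability measures $\mu,\mu'$ and a fixed word $y$,
$$\sum_{|w|=j}\big(\mu(w)\mu'(w)\,|\mu(y\mid w)-\mu'(y\mid w)|\big)^{1/2}\longrightarrow0.$$
To see this, compare both conditional probabilities with that of $(\mu+\mu')/2$, and apply Cauchy–Schwarz and Blackwell–Dubins.

Choose a basis of $\mathcal L$ consisting of probability measures, and a basis of its dual consisting of evaluations at words. The $2\times2$ minors of $T_w$ have the form $\mu(wy)\mu'(wy')-\mu(wy')\mu'(wy)$. It follows that $\sum_{|w|=j}|{\wedge^2T_w}|^{1/2}\to0$. This sum is submultiplicative, so it decays exponentially. Taking $y$ to be a letter and $y'$ empty, we get, uniformly over probability measures in $\mathcal L$,
$$\sum_{|w|=j}\big(\mu(w)\mu'(w)\,\|\mu(\cdot\mid w)-\mu'(\cdot\mid w)\|\big)^{1/2}\le Ce^{-cj}.\tag{3}$$

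Let $j=\lceil\log_2n\rceil^2$, and let $W_n$ be the last $j$ letters on day $n$. Take $\mu$ to be the law of the future given $X_{1:n-j}$, and $\mu'=Q$. For $n-j\ge n_0$,
$$P(B,\ W_n=w\mid X_{1:n-j})\le\min\{\mu(w),CQ(w)\}\le C\sqrt{\mu(w)Q(w)}.$$
By (3), the probability that $B$ holds and $\|p_n-Q(\cdot\mid W_n)\|>1/n$ is at most $C\sqrt n\,e^{-cj}$. This is summable.

*Step 2: charts.* A *chart* is a compact set $\Theta$, semialgebraic over $\mathbb Q$, of stationary hidden Markov models with a common size and a common pattern of zero entries in $(v,(A_a))$. It comes with an integer $K$ such that
$$|\theta-\theta'|\le K\max_{|w|\le K}|P_\theta(w)-P_{\theta'}(w)|\qquad(\theta,\theta'\in\Theta).$$
Tarski's theorem lets us list all charts effectively.

Some chart contains a representation of $Q$. Indeed, two $d$-state models agree everywhere if they agree on words of length at most $2d$, because their difference has a linear realization of size $2d$. By Tarski's theorem, $Q$ therefore has a stationary hidden Markov representation algebraic over the probabilities of these words. Choose a transcendence basis $t$ among them and apply Lemma 4.6. For $t'$ near $t$, the tuple $\theta(t')$ is a stationary hidden Markov model with the same zeros, and its chosen word probabilities equal $t'$. The image of a small closed rational ball is a chart.

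*Step 3: the machine.* On day $n$, find the first of the first $n$ charts that contains a model $\theta$ with
$$|P_\theta(w)-F_n(w)|\le\lceil\log_2n\rceil/\sqrt n\qquad\text{for all }|w|\le\log_2\log_2n.$$
Choose such a $\theta$ with algebraic entries, and output $P_\theta(\cdot\mid W_n)$ to within $1/n$. Use the uniform distribution if this is undefined.

By Lemma 4.7, almost surely on $B$, every representation of $Q$ eventually passes the test. By compactness, each chart containing no representation of $Q$ eventually fails it. So the machine settles on a chart containing a representation $\theta^*$ of $Q$, and $|\theta-\theta^*|=O(n^{-1/2}\log n)$.

The two models have the same zeros, and their nonzero entries have ratios $1+O(n^{-1/2}\log n)$. Word probabilities are sums of products of these nonnegative entries. For words of length at most $j+1$, they therefore agree up to a factor $1+O(n^{-1/2}\log^3n)$. Step 1 completes the proof. *Q.E.D.*

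**Proof of Theorems 4.12 and 4.13.** *The common argument.* Both families concatenate independent, identically distributed blocks from a prefix-free set. The parameter $\theta$ ranges over a compact metric space, and word probabilities are continuous in $\theta$. For Theorem 4.13, put $\varepsilon_n=1/4$.

Fix a forecaster and let
$$O_N=\{\theta:P_\theta(\|\Pi_n-p_n\|>\varepsilon_n\text{ for some }n\ge N)>1/3\}.$$
This set is open, since membership is witnessed by strict inequalities on finitely many words of positive probability. The sets decrease with $N$. By Baire's theorem, it suffices to show that every nonempty open set meets $O_N$ for all large $N$.

In the given open set we will choose two parameters $\theta,\theta'$ and a word $\sigma$ that can be completed to a block only as $\sigma\mathsf L$ or $\sigma\mathsf R$. Merge these two blocks into one outcome. Let $\mu,\mu'$ be the merged block laws, let $q=\mu(\sigma)$, and put
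$$T=\lceil3/q\rceil,\qquad \mathsf H^2=\sum(\sqrt\mu-\sqrt{\mu'})^2.$$
We will ensure that:

* (a) $(1-q)^N\ge0.99$;
* (b) $T\mathsf H^2\le1/16$;
* (c) the true forecasts after $\sigma$ differ by more than $2\varepsilon_n$ for all $n\ge N$.

Let $\mathcal W$ consist of the words made of between $N$ and $T-1$ complete blocks, none beginning with $\sigma$, followed by $\sigma$. By (b), the laws of $T$ merged blocks have total variation distance at most $1/4$. Thus
$$\sum_{w\in\mathcal W}\min\{P_\theta(w),P_{\theta'}(w)\}\ge0.99-e^{-3}-\tfrac14>\tfrac23.$$
By (c), at every $w\in\mathcal W$ the forecaster errs under at least one parameter. Since $\mathcal W$ is prefix-free, one of $\theta,\theta'$ lies in $O_N$.

*The quantum family.* Let $\theta=(\alpha,\beta)\in[0,\pi]^2$. At the start of a block, Nature prepares a qubit in $|0\rangle$ and secretly chooses $\mathsf L$ or $\mathsf R$ with equal probability. She prints $0$ and rotates the qubit through $\alpha$ or $\beta$, respectively. After each rotation she repeats this step with probability $1/2$, and otherwise measures the qubit. On outcome $|0\rangle$ she prints $\#$. On outcome $|1\rangle$ she prints $?$ and then her secret choice.

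This needs one qubit and a finite classical register. For $k\ge1$, the blocks $0^k?\mathsf L$, $0^k?\mathsf R$ and $0^k\#$ have probabilities
$$2^{-k-1}\sin^2k\alpha,\qquad2^{-k-1}\sin^2k\beta,\qquad2^{-k-1}(\cos^2k\alpha+\cos^2k\beta).$$
Their square roots are $k2^{-k/2}$-Lipschitz in $\beta$.

Every nonempty open set contains an interior point $(\alpha_0,\beta_0)\in(\pi/k)\mathbb Z^2$ for some $k$. Take $\sigma=0^k?$ and
$$\theta=(\alpha_0+\delta,\ \beta_0+\delta),\qquad\theta'=(\alpha_0+\delta,\ \beta_0+(1+\eta)\delta).$$
Then $q=2^{-k}\sin^2k\delta$ and $\mathsf H^2\le12\eta^2\delta^2$. Fix $\eta>0$, depending on $k$, so that (b) holds for all small $\delta$.

After $\sigma$, the probability of $\mathsf L$ is $1/2$ under $\theta$. Under $\theta'$ it tends to $1/(1+(1+\eta)^2)$ as $\delta\to0$. Since $\varepsilon_n\to0$, condition (c) holds for all large $N$ and small $\delta$. Decreasing $\delta$ gives (a). This proves Theorem 4.12.

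*The unlearnable family.* Let $\alpha$ and $\beta$ range over the middle-thirds Cantor set. For a word $z=((x_1,y_1),\ldots,(x_k,y_k))$ over $\{0,2\}^2$, with $k\ge0$, put
$$x=\sum_ix_i3^{-i},\qquad y=\sum_iy_i3^{-i},\qquad h=3^{-k},\qquad\pi_z=8^{-k}/2,$$
$$g_z=(\alpha-x-\tfrac h3)(\alpha-x-\tfrac{2h}3),\qquad g'_z=(\beta-y-\tfrac h3)(\beta-y-\tfrac{2h}3).$$
The roots of each quadratic are the endpoints of a gap of the Cantor set, so $g_z,g_z'\in[0,1]$. Give the blocks $z?\mathsf L$, $z?\mathsf R$ and $z\#$ the probabilities
$$\pi_z\frac{2g_z+g'_z}{12},\qquad\pi_z\frac{g_z+2g'_z}{12},\qquad\pi_z\Big(1-\frac{g_z+g'_z}4\Big).$$
These sum to $\sum_z\pi_z=1$.

Given that the current block begins with $z$, the law of the future is a polynomial of degree at most two in $(x,y,h)$, with signed measures as coefficients. These laws span at most ten dimensions. The laws following $?$ add at most two, so the dimension is at most $12$.

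Every nonempty open parameter set contains all pairs whose ternary digits begin with some $z$. Fix such a $z$, and put $\alpha_0=x+2h/3$, $\beta_0=y+2h/3$ and $\sigma=z?$. For $\delta=2\cdot3^{-i}$ with $i$ large, take
$$\theta=(\alpha_0+\delta,\ \beta_0),\qquad\theta'=(\alpha_0,\ \beta_0+\delta).$$
Both parameters give $\sigma$ the probability $q=\pi_z\delta(\delta+h/3)/4$. After $\sigma$, their probabilities of $\mathsf L$ are $2/3$ and $1/3$. This gives (c).

Every other block has positive probability at $(\alpha_0,\beta_0)$, because a point is an endpoint of at most one gap. Each such block therefore contributes $O(\delta^2)$ to $\mathsf H^2$. If its digit word is $z'$, its contribution is also at most $|\mu-\mu'|\le C\pi_{z'}\delta$, with $C$ independent of $z'$. Dominated convergence gives $\mathsf H^2=o(\delta)$. Since $T=O(1/\delta)$, conditions (a) and (b) hold for small $\delta$. This proves Theorem 4.13. *Q.E.D.*

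## Appendix B. Some Literature for Section 4

Noguchi (2015) characterizes weak merging abstractly by conditioning rules, and D. Ryabko (2010) studies predictable classes under total variation and averaged losses. These criteria leave the work of verifying them for a given class. Solomonoff (1978) learns every computable process, but with an uncomputable forecaster. Here the forecaster is computable and Nature need not be.

Morvai & Weiss (2005) obtain almost sure learning for stationary ergodic processes whose conditional probabilities are continuous in the past. This can fail for hidden Markov models with zero entries. The impossibility results of Bailey (1976) and B. Ryabko (1988) use classes with infinitely many free parameters, whereas Theorem 4.13 uses two.

Hsu et al. (2012) learn hidden Markov models under rank conditions, and Fanizza et al. (2023) analyze spectral reconstruction of finitely correlated states. Han et al. (2024) obtain expected Kullback–Leibler risk of order $(\log n)/n$ for stationary hidden Markov models of a given size, without mixing conditions. The resulting bounds on error probabilities are not summable.

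Several of our tools have earlier sources.

* Lemma 4.1 is a computable form of the arguments of Vovk et al. (2005) and Kosoy (2017).
* Lemma 4.3 adapts Furstenberg's (1963) use of least-dimensional subspaces of positive mass. Its classes resemble the transition classes of Allahbakhshi & Quas (2013).
* The derivative bound in Lemma 4.8 is a local form of Glaeser's (1963) inequality.
* The submultiplicative exterior-square sum behind (3) is due to Benoist et al. (2019), who use it under a purification condition. Travers (2014) proves exponential forgetting for hidden Markov models under a path-mergeability condition.
* Fanizza et al. (2024) use semialgebraic cones to separate quantum from general finite-dimensional processes. Theorems 4.9 and 4.13 show that these two classes also differ in whether they can be learned.
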